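\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}

\title{Repeated Maximum Weight Matching in Bipartite Graphs Has Ratio $3/4$, with Applications to Routing with Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy algorithms for circuit switches repeatedly serve the best matching in the remaining demand. Their known guarantee, $1-1/e$, comes from submodularity and makes no use of the structure of matchings. We ask what the true guarantee is.

We prove that removing a maximum weight matching $k$ times from a bipartite multigraph collects at least a $1-\lfloor k^2/4\rfloor/k^2\ge 3/4$ fraction of the weight of the best $k$ disjoint matchings. This is tight for every $k$.

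For a switch with delay $\delta$ and window $W$, we show that the greedy algorithm analyzed by Schwartz, Singh and Yazdanbod has ratio exactly $3/4$ when $\delta=0$. Its ratio also tends to $3/4$ when $\delta\ll W$ and every demand is much smaller or much larger than $\delta$. Some such condition is necessary, since demands comparable to $\delta$ can push the ratio down to $19/27+o(1)$. Finally, with no delay and all demand present at the start, $3/4$ is the asymptotically optimal competitive ratio for deterministic schedulers that see only which queues are nonempty.
\end{abstract}

\section{Introduction}

An optical circuit switch connects the racks of a data center along one matching at a time, and carries no traffic while it moves to the next matching. A scheduler therefore has to weigh the benefit of a better matching against the time lost in reaching it.

The \emph{circuit switch scheduling problem} \cite{VAV,SSY} models this choice. The input is a demand matrix $D$ between senders $A$ and receivers $B$, a switching delay $\delta$, and a time window $W$. A schedule is a sequence of matchings with durations, and each matching costs its duration plus $\delta$. The goal is to send as much data as possible within time $W$.

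The standard algorithm is greedy: it always takes the matching and duration that send the most data per unit of time. It was introduced under the name Eclipse by Venkatakrishnan, Alizadeh and Viswanath \cite{VAV}. Schwartz, Singh and Yazdanbod \cite{SSY} give it the guarantee $(1-2\delta/W)(1-1/e)$ on all inputs. Both analyses would go through if matchings were replaced by an arbitrary family of sets, and in that generality $1-1/e$ is the right constant. We ask whether it is the right constant for bipartite matchings.

\subsection{Our Results and Contributions}

We first answer the question for the process that underlies the algorithm. For $k\ge1$ let
\[
\rho_k=1-\frac{\lfloor k^2/4\rfloor}{k^2}.
\]
This equals $3/4$ for even $k$, and $3/4+1/(4k^2)$ for odd $k$.

\begin{theorem}\label{thm:main}
Let $G$ be a bipartite multigraph with nonnegative edge weights. For $i=1,\dots,k$, let $M_i$ be any maximum weight matching of $G-M_1-\dots-M_{i-1}$. Then $M_1\cup\dots\cup M_k$ has at least $\rho_k$ times the weight of any union of $k$ matchings of $G$. For every $k$, the constant $\rho_k$ is best possible, even in simple graphs and for every tie-breaking rule.
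\end{theorem}

The previous guarantee was $1-(1-1/k)^k$, which is smaller for every $k\ge3$ and decreases to $1-1/e$. Theorem~\ref{thm:main} says that many greedy rounds are never worse than two. The statement fails for non-bipartite multigraphs (Appendix~\ref{apx:general}). In switching terms it reads as follows.

\begin{corollary}\label{cor:slots}
Fix any $\delta\ge0$ and a slot length $\alpha>0$, and suppose $k=\lfloor W/(\alpha+\delta)\rfloor\ge1$. Choosing in each of $k$ slots the matching that sends the most data is a $\rho_k$-approximation to the best schedule whose durations all equal $\alpha$.
\end{corollary}

Next we consider the full greedy algorithm, which also chooses its durations, and compare it with arbitrary schedules. Call a demand \emph{$\epsilon$-moderate} if $\epsilon\delta<D_e<\delta/\epsilon^2$. Write $f(\cO)$ for the data sent by a schedule $\cO$, and $f_\epsilon(\cO)$ for the part sent on demands that are not $\epsilon$-moderate.

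\begin{theorem}\label{thm:delay}
Let $0\le\delta<W$ and $0<\epsilon<1/2$. The greedy schedule $\cS$ satisfies, for every feasible schedule $\cO$,
\[
f(\cS)\ \ge\ \frac34\,(1-2\epsilon)\Big(1-\frac{\delta}{W}\Big)f_\epsilon(\cO).
\]
In particular, greedy is a $3/4$-approximation when $\delta=0$. The constant $3/4$ cannot be increased, either for $\delta=0$ or for $\delta>0$.
\end{theorem}

Thus traffic made of very small and very large flows, mixed in any way, is scheduled with ratio close to $3/4$. For small $\epsilon$ and $\delta/W$, the bound exceeds $(1-1/e)f(\cO)$ whenever moderate demands account for at most $15\%$ of $f(\cO)$. Moderate demands cannot simply be included in the theorem.

\begin{theorem}\label{thm:moderate}
There is a sequence of instances with $\delta/W\to0$ on which the greedy algorithm, under every tie-breaking rule, sends at most $19/27+o(1)$ times the optimum.
\end{theorem}

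We do not determine the limiting worst-case ratio of greedy over all instances as $\delta/W\to0$. By \cite{SSY} and Theorem~\ref{thm:moderate}, it lies between $1-1/e\approx0.632$ and $19/27\approx0.704$.

When $\delta=0$, or when all durations are equal, an optimal schedule can be computed by network flow, provided that $D$ and $W$ are known. Greedy needs less information. It uses $W$ only to decide when to stop, so each guarantee above holds for all windows simultaneously. Without delay, it also needs to know only which queues are nonempty. Among deterministic schedulers with this information it is asymptotically optimal.

\begin{theorem}\label{thm:blind}
Let time be discrete, let $\delta=0$, and let an integral demand matrix be present from the start. Suppose that at each step the scheduler sees only which remaining demands are positive. Serving a maximum cardinality matching at every step is $3/4$-competitive. No deterministic scheduler has competitive ratio above $3/4+O(1/\sqrt W)$, even if it knows $W$.
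\end{theorem}

The main technical step is the choice of a dual solution. Each greedy round comes with an optimal vertex cover, and the classical bound corresponds to averaging these covers. Averaging forgets that a vertex loses at most one edge per round. We instead price each vertex by a nonlinear function of the \emph{set} of rounds in which it belongs to the cover.

\subsection{Related Work}

The closest works are \cite{VAV,SSY}. In \cite{VAV}, a guarantee close to $1-1/e$ is proved for demands that are small relative to $W$. That assumption is removed in \cite{SSY}, where greedy is also combined with LP rounding to obtain $1-1/e-\epsilon$ for every delay. The same paper shows that repeated maximum matching is $1/2$-competitive without delay when demand arrives over time. We do not consider arrivals.

Feige, Ofek and Wieder \cite{FOW} analyzed repeated maximum matching for the maximum $k$-edge-colorable subgraph problem. They obtained $1-(1-1/k)^k$, the bound that holds for all monotone submodular functions \cite{NWF}. See \cite{FKS} for other algorithms for that problem. Hanauer, Henzinger, Schmid and Trummer \cite{HHST} studied the weighted process in general graphs for data center topologies, and gave examples with ratio $5/6$ for $k=2$ and $7/9$ for $k=3$. We know of no earlier guarantee above $1-(1-1/k)^k$ for this process in bipartite graphs.

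Our proof uses dual fitting and the standard decomposition of a weighted cover into threshold sets. Dual prices that depend nonlinearly on the history of a vertex are familiar from online matching \cite{BJN}. To our knowledge, the price function of Lemma~\ref{lem:price} is new.

\section{Preliminaries}

We identify the entries of $D$ with the edges of the complete bipartite graph on $A\cup B$, and write $[i]=\{1,\dots,i\}$. A \emph{configuration} $(M,\alpha)$ consists of a matching and a duration. A schedule $(M_1,\alpha_1),\dots,(M_K,\alpha_K)$ is \emph{feasible} if $\sum_i(\alpha_i+\delta)\le W$. On edge $e$ it sends $\min\{D_e,\sum_{i:e\in M_i}\alpha_i\}$ units of data.

The \emph{greedy algorithm} \cite[Algorithm 1]{SSY} starts from $R_1=D$. In iteration $i$ it picks a configuration $(M_i,\alpha_i)$ attaining
\begin{equation}\label{eq:rate}
\lambda_i=\max_{M,\ \alpha>0}\ \frac{\sum_{e\in M}\min\{R_{i,e},\alpha\}}{\alpha+\delta},
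\end{equation}
and subtracts the data sent from $R_i$ to get $R_{i+1}$. For fixed $M$, the ratio is monotone between consecutive values of $R_{i,e}$. We may therefore require $\alpha_i=R_{i,e}$ for some $e\in M_i$, so that every iteration empties an edge. The algorithm stops when the demand is exhausted or the total time reaches $W$. Its last configuration is shortened to fit in the window, or dropped if not even its delay fits.

The \emph{degree} of a vertex in a nonnegative edge vector $x$ is the sum of $x$ over the incident edges. A \emph{fractional matching} is a vector with all degrees at most $1$. We use two classical facts about bipartite multigraphs \cite{Sch}.
\begin{itemize}
\item (Egerv\'ary.) If $\mu$ is the maximum weight of a matching under weights $w\ge0$, then there are $y_v\ge0$ with $\sum_v y_v=\mu$ and $y_u+y_v\ge w_e$ for every edge $e=uv$.
\item (K\H{o}nig.) If all degrees are at most $k$, then the edges can be partitioned into $k$ matchings.
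\end{itemize}

\section{Repeated Maximum Weight Matching}

This section proves Theorem~\ref{thm:main} in a stronger form, in which the matchings removed may be arbitrary and fractional. That form is what we need when durations vary.

\begin{theorem}\label{thm:core}
Let $G$ be a bipartite multigraph with edge weights $w\ge0$ and edge capacities $c\ge0$. Let $x^1,\dots,x^k$ be fractional matchings with $\sum_i x^i\le c$. Let $\mu_i$ be the maximum weight of a matching in
\[
E_i=\Big\{e:\ \sum_{j<i}x^j_e<c_e\Big\}.
\]
Then every vector $X$ with $0\le X\le c$ and all degrees at most $k$ satisfies
\[
\rho_k\sum_e w_eX_e\le\sum_{i=1}^k\mu_i .
\]
\end{theorem}

We construct the prices in Section~\ref{sec:price} and prove the theorem in Section~\ref{sec:dual}.

\subsection{Pricing a Set of Rounds}\label{sec:price}

To see what is required, take unit weights, and suppose that a vertex lies in a minimum vertex cover in exactly the rounds of a set $S$. We give it a price $\phi(S)$, which $X$ may collect $k$ times. If an edge at this vertex survives until round $i$, its other endpoint must be in the cover in all rounds of $[i]\setminus S$. So when the edge is removed in a round $i\in S$, the two prices should fall short of $1$ by at most
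\[
\psi(S,i)=1-\phi(S)-\phi([i]\setminus S).
\]
We want the prices and shortfalls together to be at most $|S|/\rho_k$.

\begin{lemma}\label{lem:price}
For every $k\ge1$ there is a function $\phi:2^{[k]}\to[0,1]$ with $\phi(\emptyset)=0$ such that for all $S\subseteq[k]$:
\begin{enumerate}
\item[(a)] $\phi(S)+\phi([k]\setminus S)=1$;
\item[(b)] $\phi(S)\le\phi(S')$ whenever $S\subseteq S'\subseteq[k]$;
\item[(c)] $k\,\phi(S)+\sum_{i\in S}\psi(S,i)\le|S|/\rho_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=1$ take $\phi(\{1\})=1$. For $k\ge2$ put
\[
k_0=\lfloor k/2\rfloor,\qquad k_1=\lceil k/2\rceil,\qquad \kappa=\frac{k^2}{k_0k_1},\qquad \gamma=\frac1{\kappa-1}.
\]
Then $1+\gamma=1/\rho_k$. Define $h$ on $\{0,\dots,k\}$ by
\[
h(p)=\frac{k}{k-p}\quad(p\le k_1),\qquad\qquad h(p)=\frac{kp}{k_0k_1}\quad(p\ge k_0).
\]
The two formulas agree at $k_0$ and at $k_1$, and $h(0)=1$. Let $d(p)=h(p)-h(p-1)>0$.

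\begin{claim}\label{cl:h}
The function $h$ has the following properties.
\begin{enumerate}
\item[(i)] $h(p)h(k-p)=\kappa$ for $0\le p\le k$.
\item[(ii)] $(k-p)\,d(p)\le h(p-1)$ for $1\le p\le k$.
\item[(iii)] $d(p+1)\,h(q-1)\ge d(p)\,h(q)$ for $1\le p<k_1$ and $1\le q\le k$.
\end{enumerate}
\end{claim}

\begin{proof}
For (i), assume by symmetry that $p\le k_0$, and multiply the two formulas.

For $p\le k_1$ we have $d(p)=\frac{k}{(k-p)(k-p+1)}$, so (ii) holds with equality. For $p>k_1$ we have $d(p)=k/(k_0k_1)$, and (ii) becomes $k-p\le p-1$, which is true.

For (iii), the ratio $h(q)/h(q-1)$ is $1+1/(k-q)$ if $q\le k_1$, and $1+1/(q-1)$ otherwise. In both cases it is at most $1+1/k_0$. Since $1\le k-p-1\le2k_0$,
\[
\frac{d(p+1)}{d(p)}=1+\frac{2}{k-p-1}\ge1+\frac1{k_0}.\qedhere
\]
\end{proof}

For $S\subseteq[k]$ let $p_i=|S\cap[i]|$ and $q_i=i-p_i$, and define
\[
\phi(S)=\gamma\sum_{i\in S}d(p_i)\,h(q_i).
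\]
Write $a_i=\phi(S\cap[i])$ and $b_i=\phi([i]\setminus S)$. If $i\in S$, then step $i$ adds $\gamma d(p_i)h(q_i)$ to $a$ and leaves $b$ unchanged. If $i\notin S$, it adds $\gamma d(q_i)h(p_i)$ to $b$ and leaves $a$ unchanged. In either case the amount added is the increment of $\gamma h(p_i)h(q_i)$. Hence
\begin{equation}\label{eq:product}
\gamma+a_i+b_i=\gamma\,h(p_i)\,h(q_i)\qquad(0\le i\le k).
\end{equation}
Taking $i=k$ and using (i) gives $a_k+b_k=\gamma(\kappa-1)=1$. This proves (a), and shows that $\phi$ takes values in $[0,1]$.

For (b) it suffices to consider $S'=S\cup\{j\}$ with $j\notin S$. Suppose first that $|S'|\le k_1$. Adding $j$ creates a new positive term and does not change the terms with $i<j$. A term with $i>j$ changes from $d(p_i)h(q_i)$ to $d(p_i+1)h(q_i-1)$, where $1\le p_i<k_1$ and $q_i\ge1$. By (iii) it does not decrease. If instead $|S'|>k_1$, then $|[k]\setminus S|\le k_0$. The first case gives $\phi([k]\setminus S')\le\phi([k]\setminus S)$, and (a) finishes the argument.

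For (c), follow the quantity $(k-p_i)a_i$ as $i$ increases. It starts at $0$ and changes only when $i\in S$. By (ii) and \eqref{eq:product}, the change is then
\begin{align*}
(k-p_i)(a_i-a_{i-1})-a_{i-1}
&=\gamma\,(k-p_i)\,d(p_i)\,h(q_i)-a_{i-1}\\
&\le\gamma\,h(p_{i-1})\,h(q_{i-1})-a_{i-1}\\
&=\gamma+b_{i-1}=\gamma+b_i .
\end{align*}
Summing gives $(k-|S|)\phi(S)\le\gamma|S|+\sum_{i\in S}b_i$. Therefore
\[
k\phi(S)+\sum_{i\in S}\psi(S,i)=(k-|S|)\phi(S)+|S|-\sum_{i\in S}b_i\le(1+\gamma)|S|.\qedhere
\]
\end{proof}

\subsection{The Dual Solution}\label{sec:dual}

\begin{proof}[Proof of Theorem \ref{thm:core}]
Let $y^i$ be the vector given by Egerv\'ary's theorem for the edge set $E_i$. For a vertex $v$ and a threshold $\theta\ge0$, let
\[
S_{v,\theta}=\{i\in[k]:\ y^i_v>\theta\}.
\]
Then
\begin{equation}\label{eq:layers}
\sum_v\int_0^\infty|S_{v,\theta}|\,d\theta=\sum_v\sum_i y^i_v=\sum_i\mu_i .
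\end{equation}
Define
\[
P_v=\int_0^\infty\phi(S_{v,\theta})\,d\theta,\qquad
Q_{v,i}=\int_0^{y^i_v}\psi(S_{v,\theta},i)\,d\theta .
\]
Parts (a) and (b) of Lemma~\ref{lem:price} give $\psi\ge0$ and $\psi(S,k)=0$. So $P_v,Q_{v,i}\ge0$ and $Q_{v,k}=0$.

\begin{claim}\label{cl:cover}
Every edge $e=uv\in E_i$ satisfies $w_e\le P_u+P_v+Q_{u,i}+Q_{v,i}$.
\end{claim}

\begin{proof}
The sets $E_j$ are decreasing, so $y^j_u+y^j_v\ge w_e$ for all $j\le i$. Take $\theta\in(0,w_e)$ different from $y^1_u,\dots,y^k_u$, and put $S=S_{u,\theta}$ and $T=S_{v,w_e-\theta}$. If $j\le i$ and $j\notin S$, then $y^j_u<\theta$, and so $j\in T$. Thus $S\cup T\supseteq[i]$.

If $i\in S$, then $\phi(T)\ge\phi([i]\setminus S)$ by (b), which means that $1\le\phi(S)+\phi(T)+\psi(S,i)$. Otherwise $i\in T$ and the symmetric inequality holds. In both cases
\[
1\le\phi(S)+\phi(T)+\mathbf 1[i\in S]\,\psi(S,i)+\mathbf 1[i\in T]\,\psi(T,i).
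\]
Integrating over $\theta\in(0,w_e)$ proves the claim, since all the integrands are nonnegative.
\end{proof}

Because $X\le c$, we can write $X=X^0+X^1+\dots+X^k$ with
\[
0\le X^i\le x^i\quad(i\in[k]),\qquad 0\le X^0\le c-\sum_i x^i .
\]
For $i\ge1$, the support of $X^i$ lies in $E_i$. The support of $X^0$ lies in $E_k$, where Claim~\ref{cl:cover} reads $w_e\le P_u+P_v$. Multiply these inequalities by $X^i_e$ and $X^0_e$ respectively, and sum. All degrees are at most $k$ in $X$ and at most $1$ in $X^i$ for $i\ge1$, so
\[
\sum_e w_eX_e\le\sum_v\Big(kP_v+\sum_iQ_{v,i}\Big)
=\sum_v\int_0^\infty\Big(k\,\phi(S_{v,\theta})+\sum_{i\in S_{v,\theta}}\psi(S_{v,\theta},i)\Big)d\theta .
\]
By Lemma~\ref{lem:price}(c) and \eqref{eq:layers}, the right side is at most $\sum_i\mu_i/\rho_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem~\ref{thm:core} with $c\equiv1$, with $x^i$ the indicator vector of $M_i$, and with $X$ the indicator vector of a union of $k$ matchings. Then $\mu_i$ is the weight of $M_i$, and the guarantee follows.

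For tightness, let $k_0=\lfloor k/2\rfloor$ and $k_1=\lceil k/2\rceil$, and take $k$ senders. Join each sender to $k_0$ private receivers by edges of weight $1+\eta$, where $\eta>0$. Join all senders to $k_1$ shared receivers by edges of weight $1$. There are $k^2$ edges and the maximum degree is $k$, so by K\H{o}nig's theorem the optimum is at least $k^2$.

In each of the first $k_0$ rounds, a maximum weight matching gives every sender a private edge. Each later round collects at most $k_1$. The total is at most $(1+\eta)kk_0+k_1^2$, which tends to $k^2-k_0k_1=\rho_kk^2$ as $\eta\to0$.
\end{proof}

If each round only finds a $\beta$-approximate maximum weight matching, the same proof gives the ratio $\beta\rho_k$.

\begin{proof}[Proof of Corollary \ref{cor:slots}]
Replace each edge $e$ by $\lfloor D_e/\alpha\rfloor$ parallel edges of weight $\alpha$ and one more whose weight is the remainder. The data sent on $e$ in $j$ slots is the total weight of its $j$ heaviest copies. The algorithm is therefore the process of Theorem~\ref{thm:main} on this multigraph.
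\end{proof}

\section{The Greedy Algorithm with Variable Durations}

We now prove Theorems~\ref{thm:delay} and~\ref{thm:moderate}.

\subsection{Small and Large Demands}

Call a positive demand \emph{small} if $D_e\le\epsilon\delta$ and \emph{large} if $D_e\ge\delta/\epsilon^2$. Serving small demands consumes mainly switching time, and serving large demands consumes mainly transmission time. We apply Theorem~\ref{thm:core} once for each kind of time and add the results.

If greedy sends all the demand there is nothing to prove. Otherwise let $r$ be the iteration in which the total time reaches $W$. Put
\[
t=W-\sum_{i<r}(\alpha_i+\delta),\qquad
\Lambda=\sum_{i<r}\lambda_i(\alpha_i+\delta)+\lambda_rt .
\]
The remaining demand only decreases, so $\lambda_1\ge\dots\ge\lambda_r$, and hence $\Lambda\ge\lambda_rW$.

\begin{lemma}\label{lem:last}
$f(\cS)\ge(1-\delta/W)\Lambda$.
\end{lemma}

\begin{proof}
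For $i<r$, configuration $i$ sends exactly $\lambda_i(\alpha_i+\delta)$. The last configuration runs for time $\beta=\max\{t-\delta,0\}\le\alpha_r$. The data sent along a matching is concave in its duration, so it sends at least $(\beta/\alpha_r)\lambda_r(\alpha_r+\delta)\ge\lambda_r(t-\delta)$. Thus $f(\cS)\ge\Lambda-\lambda_r\delta\ge(1-\delta/W)\Lambda$.
\end{proof}

Fix a feasible schedule $\cO$ with $K\ge1$ configurations and total duration $T>0$, so that $K\delta+T\le W$. Let $F_{\rm s}$ and $F_{\rm l}$ be the amounts it sends on small and on large demands. Then $f_\epsilon(\cO)=F_{\rm s}+F_{\rm l}$.

\begin{lemma}\label{lem:small}
$F_{\rm s}\le\frac43(1+\epsilon)\,\delta\sum_{i=1}^K\lambda_{\min\{i,r\}}$.
\end{lemma}

\begin{proof}
If $\delta=0$ there are no small demands, so assume $\delta>0$. Apply Theorem~\ref{thm:core} to the graph of small demands, with $w=D$, $c\equiv1$ and $k=K$. For $i<r$, let $x^i$ indicate the small edges of $M_i$ that belong to no earlier $M_j$. For $i\ge r$, let $x^i=0$. Let $X$ indicate the small edges used by $\cO$. The theorem gives $F_{\rm s}\le\frac43\sum_{i\le K}\mu_i$.

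At the start of iteration $\min\{i,r\}$, the edges of $E_i$ have not been served at all. A heaviest matching in $E_i$ with duration $\epsilon\delta$ would send $\mu_i$. By \eqref{eq:rate}, $\mu_i\le(1+\epsilon)\delta\,\lambda_{\min\{i,r\}}$.
\end{proof}

For large demands, use a clock that advances only while configurations $1,\dots,r-1$ are transmitting. Let $R(s)$ be the remaining demand at clock time $s$, and let $i(s)$ be the configuration in progress. For $s\ge\sum_{i<r}\alpha_i$, set $R(s)=R_r$ and $i(s)=r$.

\begin{lemma}\label{lem:large}
$(1-\epsilon)F_{\rm l}\le\frac43(1+\epsilon)\int_0^T\lambda_{i(s)}\,ds$.
\end{lemma}

\begin{proof}
Let $\tau=\delta/\epsilon$. Let $\nu(s)$ be the maximum size of a matching among the large edges with $R_e(s)>\tau$. Since $R(s)\le R_{i(s)}$, such a matching could have been used in iteration $i(s)$ with duration $\tau$, or with a small enough positive duration if $\delta=0$. By \eqref{eq:rate},
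\begin{equation}\label{eq:nu}
\nu(s)\le(1+\epsilon)\lambda_{i(s)} .
\end{equation}

Split $[0,T]$ into $k$ intervals of length $\sigma=T/k$. Apply Theorem~\ref{thm:core} to the graph of large demands, with $w\equiv1$ and $c_e=(D_e-\tau)/\sigma$. Let $x^j_e$ be the decrease of $\max\{R_e(s)-\tau,0\}$ over the $j$th interval, divided by $\sigma$. Each vertex transmits at most $\sigma$ units in an interval, so $x^j$ is a fractional matching. Also $\sum_jx^j\le c$ and $\mu_j=\nu((j-1)\sigma)$.

Let $X_e$ be $(1-\epsilon)/\sigma$ times the data that $\cO$ sends on $e$. Its degrees are at most $T/\sigma=k$. We have $X\le c$ because $\tau\le\epsilon D_e$ on large edges. The theorem gives
\[
(1-\epsilon)F_{\rm l}\le\frac43\sum_{j=1}^k\sigma\,\nu((j-1)\sigma).
\]
Since $\nu$ is monotone, the sum tends to $\int_0^T\nu(s)\,ds$ as $k\to\infty$. Now use \eqref{eq:nu}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delay}]
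Write each rate as $\lambda_r+(\lambda_i-\lambda_r)$. The second summand is nonnegative and vanishes for $i=r$. Hence
\[
\delta\sum_{i=1}^K\lambda_{\min\{i,r\}}+\int_0^T\lambda_{i(s)}\,ds
\le\lambda_r(K\delta+T)+\sum_{i<r}(\lambda_i-\lambda_r)(\delta+\alpha_i)\le\Lambda .
\]
Lemmas~\ref{lem:small} and~\ref{lem:large} now give $(1-\epsilon)f_\epsilon(\cO)\le\frac43(1+\epsilon)\Lambda$. The stated bound follows from Lemma~\ref{lem:last} and $\frac{1-\epsilon}{1+\epsilon}\ge1-2\epsilon$. When $\delta=0$ no demand is moderate, and we may let $\epsilon\to0$.

For tightness, take two senders. Each has demand $L+1$ to a private receiver and demand $L$ to a common receiver. Let $\delta\in\{0,1\}$ and $W=2L+2\delta$. For large $L$ no demand is moderate. Two configurations of duration $L$, each with one private and one common edge, send $4L$.

If $\delta=1$, the unique best first choice for greedy is the pair of private edges with duration $L+1$. If $\delta=0$, this is one of the best choices. After it, only the common receiver can be served, for at most $L-1$ time units. Greedy thus sends at most $3L+1$. Let $L\to\infty$.
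\end{proof}

\subsection{Moderate Demands}

The tight example for Theorem~\ref{thm:main} misleads greedy once, by offering it private edges. When demands are comparable to $\delta$, it can be misled a second time by the offer of a long duration.

\begin{proof}[Proof of Theorem \ref{thm:moderate}]
Let $n$ be a multiple of $6$, and set $\delta=2$ and $W=3n$. The instance has two vertex-disjoint parts.
\begin{itemize}
\item The first is a matching of $\ell=n/2+1$ edges, each with demand $n$.
\item The second has $n$ senders. Each has demand $1+1/n$ to each of $n/3$ private receivers, and demand $1$ to each of $2n/3$ shared receivers.
\end{itemize}
The second part has $n^2$ edges and maximum degree $n$, so it splits into $n$ matchings. Add the first part to each of them, and run each for duration $1$. This schedule is feasible and sends $\ell n+n^2\ge\frac32n^2$.

In the first greedy iteration, the best rate for duration $\alpha$ is
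\[
\frac{\ell\min\{\alpha,n\}+n\min\{\alpha,1+1/n\}}{\alpha+2}.
\]
Since $2\ell>n+1$, this increases strictly up to $\alpha=n$, and it decreases afterwards. So greedy takes $\alpha=n$, empties the first part, and empties one private edge of each sender.

In each of the next $n/3-1$ iterations, every best choice has duration $1+1/n$ and uses one private edge per sender. By then at least $2n-1$ time units have passed, and only the shared receivers remain. A further configuration of duration $\alpha$ sends at most $\frac{2n}3\min\{\alpha,1\}\le\frac{2n}9(\alpha+2)$. In total, greedy sends at most
\[
\ell n+\frac n3(n+1)+\frac{2n}9(n+1)=\frac{19}{18}n^2+O(n).
\]
Dividing by $\frac32n^2$ completes the proof.
\end{proof}

\section{Online Scheduling with Hidden Demands}

In this section $\delta=0$, the matrix $D$ is integral, and there are $W$ steps. In each step the scheduler sees the set of edges with positive remaining demand. It chooses a matching among them and sends one unit on each chosen edge. The benchmark is the best schedule for $D$.

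\begin{proof}[Proof of Theorem \ref{thm:blind}]
For the guarantee, apply Theorem~\ref{thm:core} with $w\equiv1$, $c=D$ and $k=W$. Let $x^i$ indicate the matching served in step $i$, and let $X$ be the data sent by the benchmark. Then $\mu_i$ is the number of units sent in step $i$.

For the impossibility result, fix a deterministic scheduler and assume $W\ge4$. Let $m=\lfloor W/2\rfloor$ and $n=\lceil\sqrt m\,\rceil$, and take two senders and $n$ receivers. Simulate the scheduler for $m$ steps, reporting all $2n$ demands as positive. Let $s_e$ be the number of times it serves $e$, and let $Z=\sum_es_e\le2m$. Some receiver $b$ is served at most $Z/n$ times.

Set $D_e=W$ on the two edges at $b$, and $D_e=s_e+1$ on all other edges. On this input every demand stays positive through the first $m$ steps, so the real run agrees with the simulation. Afterwards the scheduler can send at most $2(n-1)$ units away from $b$, and at most $m+1$ units to $b$. Its total is at most $Z+m+2n$.

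Now form a multigraph with $m$ copies of each edge at $b$ and $s_e$ copies of every other edge $e$. Its degrees are at most $2m\le W$. By K\H{o}nig's theorem the benchmark can send all of it, which is at least $(1-1/n)(Z+2m)$ units. Since $Z\le2m$, the ratio is at most
\[
\frac n{n-1}\cdot\frac{Z+m+2n}{Z+2m}\le\frac n{n-1}\Big(\frac34+\frac nm\Big)=\frac34+O(1/\sqrt W).\qedhere
\]
\end{proof}

\appendix
\section{A Non-Bipartite Example}\label{apx:general}

We give an unweighted multigraph in which repeated maximum matching can fall below $3/4$, with $k=28$.

A \emph{bowtie} consists of two triangles that share one vertex, the hub. The two edges that avoid the hub are its outer edges. For each vertex $v$ of a bowtie there is a unique two-edge matching $N_v$ that misses $v$.

Take three bowties, and a matching $C$ that covers every vertex except the first hub. Choose $C$ with two edges between bowties 1 and 2, two between bowties 1 and 3, and three between bowties 2 and 3. The multigraph consists of:
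\begin{itemize}
\item $4$ copies of $C$;
\item in bowtie 1, $7$ copies of $N_v$ for each non-hub vertex $v$;
\item in bowties 2 and 3, $6$ copies of $N_v$ for each non-hub vertex $v$, and $4$ copies for the hub.
\end{itemize}

Combine each copy of an edge $uv\in C$ with one copy of $N_u$ and one of $N_v$. This leaves $12$, $8$ and $8$ unused matchings in the three bowties. These are exactly the numbers of copies of edges of $C$ that avoid the respective bowties, so each combination can be completed with a matching from its third bowtie. Thus all $196$ edges split into $28$ matchings.

Greedy may begin by removing $C$ four times, since no matching on $15$ vertices has more than $7$ edges. In the remaining $24$ rounds, it may take both outer edges of each bowtie for as long as they last, and one edge at the hub in each round after that. The outer edges have multiplicities $14$, $16$ and $16$ in the three bowties. Greedy therefore collects $28+38+40+40=146$ edges, and $146/196<3/4$.

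\end{document}
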